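# The Price of Outliers in Partial Correlation-based Screening

Claude

*Autonomous unpublished manuscript*

**Abstract**

Screening methods that adjust for an exposure variable are often designed to be robust, but how many outliers can such an adjustment withstand? We answer this question for the expected conditional covariance of two indicators. Suppose that the exposure has a known density on $[0,1]^d$, bounded away from zero and infinity. Suppose also that the conditional distribution functions of the $p$ covariates and of the response are Hölder in the exposure, with known exponents whose sum is $\gamma$. Let $r_0$ be the minimax rate on clean data, and let a fraction $\epsilon$ of the $n$ observations be outliers. First, if the outliers are random and leave the law of the exposure unchanged, the minimax rate for estimation and for screening is $r_0+\epsilon$. Second, under Huber's model it is $r_0+\epsilon+\{\epsilon/(n\log n)\}^{\gamma/(\gamma+d)}$. Third, against an adaptive adversary it is the same expression without the logarithm. The rates are exact up to constants, except that in a narrow window of $\log p$ the Huber rate is determined only up to a power of $\log n$. When $\gamma<d/2$, the new term can be polynomially larger than both $r_0$ and $\epsilon$. Hence the usual rule for Huber's model, "clean rate plus modulus of continuity", fails for a basic semiparametric functional. The optimal estimator weights small groups of neighbouring observations by the coefficients of a Laguerre polynomial, and it does not need to know $\epsilon$. The lower bounds also hold for the average treatment effect.

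## 1 Introduction

Sure independence screening (Fan and Lv (2008)) reduces an ultrahigh dimensional problem by ranking the covariates one at a time. When an exposure variable $Z$ affects both the response and the covariates, its effect has to be removed before the ranking. Conditional and partial correlation screeners do this; see Liu, Li and Wu (2014), Ma, Li and Tsai (2017) and Xia and Li (2021). Xia (2021) combined nonparametric removal of the exposure with correlations of indicators, in order to resist outliers in both the response and the covariates. The theory in that paper concerns independent observations from the model itself, so it does not say how much contamination can be tolerated. Our aim is to find the limit that applies to every method.

On one hand, the cost of removing an exposure from clean data is well understood. Robins et al. (2008, 2009) studied the expected conditional covariance when the two regression functions have Hölder exponents with sum $\gamma$. If the density of the $d$-dimensional exposure is known, the minimax rate is $n^{-1/2}+n^{-2\gamma/(2\gamma+d)}$. For $\gamma<d/2$ this rate is attained by second-order corrections, which draw their information from unusually close pairs of observations. Such pairs also drive optimal variance estimation (Shen et al. (2020), Aronow and Lopatto (2026)).

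On the other hand, there is a general theory for the contamination model of Huber (1964). Chen, Gao and Ren (2016, 2018) showed that the minimax error is at least the larger of the clean rate and the total variation modulus of continuity at $\epsilon$, and that this bound is attained in many problems. For a covariance of indicators the modulus is of order $\epsilon$. The two theories together therefore suggest that outliers simply add $\epsilon$ to the clean rate.

We show that this prediction is wrong. Close pairs are scarce, and a small number of outliers can forge enough of them to imitate confounding. Our results differ from the nearest earlier work as follows.

- (i) Robins et al. (2009) treat clean data and one covariate. Our clean rate is a routine extension of theirs to $p$ covariates. The terms that couple $\epsilon$ with $n$ are, to our knowledge, new.
- (ii) Canonne et al. (2023) separate oblivious from adaptive outliers in high-dimensional Gaussian mean testing, and Blanc and Valiant (2025) show that the two adversaries are equivalent up to a polynomial increase in sample size. In our problem the exact separation is a factor $\log n$ in the tolerable number of outliers.
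- (iii) Li and Neykov (2026) study nonparametric regression with adaptive outliers, and Diakonikolas et al. (2026) study linear regression with clean covariates and contaminated responses. There the target is the regression function. Here it is a nuisance.

The contribution has three parts. First, we determine the minimax rates for estimation and screening in three contamination models, for a known exposure density and all Hölder exponents. The only exception is the window of dimensions excluded by condition (D3). Second, we construct estimators that attain these rates without knowing $\epsilon$. For exponents at most one, and for dependence whose sign does not change with the exposure, we also obtain the same screening rates with an unknown, nonsmooth exposure density. Third, for equal exponents with $\gamma<d/2$, we show that every estimator that is rate optimal on clean data loses root-$n$ accuracy after $o(\sqrt n)$ adaptive changes, even when there is no confounding.

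The logarithmic factor comes from the duality between polynomial approximation and moment matching. This technique is due to Lepski, Nemirovski and Spokoiny (1999), and was developed for Poisson models by Valiant and Valiant (2011), Jiao et al. (2015) and Wu and Yang (2016). Laguerre polynomials play a related role in Orlitsky, Suresh and Wu (2016). We apply these tools to the unknown local intensity of the outliers.

Section 2 describes the models and the estimator. Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Appendix.

## 2 Methodology

### 2.1 A Robust Partial Covariance and Three Contamination Models

Let $P$ be the law of $(Y,X_1,\ldots,X_p,Z)$, where $Y$ and the $X_j$ are real and $Z\in[0,1]^d$. Define

$$
\theta_j(y,x)=E\big[\operatorname{cov}\{I(Y\le y),I(X_j\le x)\mid Z\}\big],\qquad u_j=\|\theta_j\|_\infty=\sup_{y,x}|\theta_j(y,x)|. \tag{1}
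$$

These quantities need no moments, and $Y$ and $X_j$ may be discrete or continuous. Without an exposure, $\theta_j$ is the numerator of the robust correlation of Xia (2021).

We condition the indicators on $Z$, whereas Xia (2021) forms indicators of regression residuals. The reason is that (1) always vanishes when $Y$ and $X_j$ are conditionally independent given $Z$, and the residual version need not. For example, let $Y=Ze_0$ and $X_j=Ze_1$, with $Z$ uniform on $[0,1]$ and $e_0,e_1$ independent standard normal variables. The mean and median residuals are then $Y$ and $X_j$ themselves, and they are dependent.

We observe $n$ rows, generated in one of the following ways, where $0\le\epsilon\le1/2$.

- **(M1) Random outliers with a clean exposure.** The rows are i.i.d. from $(1-\epsilon)P+\epsilon Q$, where $Z$ has the same law under $Q$ as under $P$.
- **(M2) Huber's model.** The rows are i.i.d. from $(1-\epsilon)P+\epsilon Q$, with $Q$ arbitrary.
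- **(M3) Adaptive outliers.** An adversary inspects $n$ i.i.d. rows from $P$ and replaces at most $\epsilon n$ of them.

Rows whose exposure lies outside $[0,1]^d$ are ignored. Procedures and adversaries may be randomized.

### 2.2 Estimation from Weighted Groups of Neighbours

Let $g_0$ be a working density for $Z$; it equals the true density when that is known. Let $\alpha$ and $\beta$ be the Hölder exponents in condition (D2) below, and put $\gamma=\alpha+\beta$. Draw $N\sim\mathrm{Poisson}(n/2)$ and keep the first $N$ rows. If $N>n$, set the estimator to zero.

Partition $[0,1]^d$ into cubic cells $J$ of side $h$. Let $N_J$ be the number of retained rows in $J$, and let $\pi_J^0=\int_Jg_0$. Let $\Pi_J(z,z')$ be the kernel of the orthogonal projection onto polynomials of degree at most $\lceil\max(\alpha,\beta)\rceil-1$ in $L^2(J,g_0/\pi_J^0)$. For $N_J\ge2$, set

$$
T_{J,j}(y,x)=\frac1{N_J(N_J-1)}\sum_{i\ne i'}I(Y_i\le y)\big\{I(X_{ij}\le x)-\Pi_J(Z_i,Z_{i'})I(X_{i'j}\le x)\big\},
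$$

where the sum is over rows in $J$. Otherwise set $T_{J,j}=0$. This is a local form of the second-order statistic of Robins et al. (2008).

The new ingredient is the weight given to a cell. For an integer $K\ge1$, let

$$
w(0)=0,\qquad w(k)=\frac1K\Big\{1+(-1)^k\binom{K-1}{k-1}\Big\}\quad(k\ge1),\qquad G(t)=E\,w\{\mathrm{Poisson}(t)\}.
$$

The estimator at resolution $h$ is

$$
\widehat\theta_{j,h}=\sum_J\frac{\pi_J^0}{G(n\pi_J^0/2)}\,w(N_J)\,T_{J,j}. \tag{2}
$$

For $K=1$, every cell with at least two rows has $w(N_J)=1$. For large $K$, pairs still have weight one, but triples have negative weight and the signs then alternate up to $k=K$. Independent outliers cannot create many pairs in a few cells without also creating larger groups there. The alternating weights use those groups to cancel the forged pairs.

It remains to choose $h$. Write $\ell=\log(ep)$ and $h_0=(\ell/n^2)^{1/(2\gamma+d)}$, and let $M$ be the constant in (D1)–(D2). Let $h_{\max}$ be the largest dyadic number with $nh_{\max}^d\le1/(MK)$, and let $h_{\min}$ be the largest dyadic number not exceeding $\min(h_0,h_{\max})$. Let $\mathcal G$ be the set of dyadic numbers in $[h_{\min},h_{\max}]$. Following Lepski (1990), let $\widehat h$ be the smallest $h\in\mathcal G$ such that

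$$
\max_j\|\widehat\theta_{j,h}-\widehat\theta_{j,h'}\|_\infty\le4C_1h'^{\,\gamma}\quad\text{for all }h'\in\mathcal G\text{ with }h'>h. \tag{3}
$$

The constant $C_1$ is fixed in (A.4). We put $\widehat\theta_j=\widehat\theta_{j,\widehat h}$ and select

$$
\widehat{\mathcal M}=\{j:\|\widehat\theta_j\|_\infty>\varsigma_n\}
$$

for a threshold $\varsigma_n$. The estimator does not involve $\epsilon$, although a suitable threshold does.

## 3 Theoretical Results

### 3.1 Minimax Rates

Let $\mathcal H(s,M)$ consist of the functions on $[0,1]^d$ whose derivatives of order at most $\lceil s\rceil-1$ are bounded by $M$, and whose derivatives of that top order are Hölder with exponent $s-\lceil s\rceil+1$ and constant $M$. Fix $\alpha,\beta>0$ and $M\ge1$. Throughout, $\ell\le n$. We use the following conditions.

(D1) $Z$ has a density $g$ on $[0,1]^d$ with $1/M\le g\le M$.

(D2) For every real $t$ and every $j$, the function $P(X_j\le t\mid Z=\cdot)$ belongs to $\mathcal H(\alpha,M)$, and $P(Y\le t\mid Z=\cdot)$ belongs to $\mathcal H(\beta,M)$.

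(D3) For a fixed $\eta\in(0,1)$, either $\ell\le n^{1-2\gamma/d-\eta}$ or $\ell\ge\eta\,n^{1-2\gamma/d}$.

*Remark 1* Nothing is assumed about tails, about the dependence among covariates, or about the smoothness of the joint conditional law. Condition (D3) is used only for the upper bound in Huber's model. It holds for some $\eta$ and all large $n$ if $p$ is fixed, if $p$ grows polynomially, or if $\log p\asymp n^\xi$ for any fixed $\xi\in(0,1)$.

Below, $c$, $C$ and $n_0$ are positive constants that depend only on $(\alpha,\beta,d,M)$, and on $\eta$ where (D3) is used.

Let $\mathcal P(g)$ be the class of laws satisfying (D2) with exposure density $g$. Let $\mathcal M_*$ be the set of $j$ for which $X_j$ and $Y$ are not conditionally independent given $Z$. For model (M$k$) we define two minimax quantities.

- $R_k$ is the infimum of those $r$ for which some estimator satisfies $\max_j\|\widehat\theta_j-\theta_j\|_\infty\le r$.
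- $S_k$ is the infimum of those $\delta$ for which some rule satisfies $\{j:u_j\ge\delta\}\subset\widehat{\mathcal M}\subset\mathcal M_*$.

In both cases the event must have probability at least $3/4$, for every $P\in\mathcal P(g)$ and every contamination allowed by (M$k$). Put

$$
r_0=\sqrt{\frac\ell n}+\Big(\frac\ell{n^2}\Big)^{\frac\gamma{2\gamma+d}},
$$

$$
r_1=r_0+\epsilon,\qquad r_2=r_1+\Big(\frac\epsilon{n\log n}\Big)^{\frac\gamma{\gamma+d}},\qquad r_3=r_1+\Big(\frac\epsilon n\Big)^{\frac\gamma{\gamma+d}}.
$$

**Theorem 3.1.** *(Minimax Rates) Let $g$ be known and satisfy (D1), and let $n\ge n_0$. Then*

$$
c\,r_k\le S_k\le2R_k\le C\,r_k,\qquad k=1,2,3,
$$

*where the last inequality for $k=2$ requires (D3). Without (D3), $R_2\le Cr_3$. The lower bound for $k=3$ holds even if the adversary may not change the exposures.*

*Remark 2* For two laws in $\mathcal P(g)$, the values of $\theta_j(y,x)$ differ by at most three times the total variation distance. The modulus of continuity is thus $O(\epsilon)$, and the bound of Chen, Gao and Ren (2018) is of order at most $r_1$. For fixed $p$ and $\gamma<d/2$, the new term dominates $r_1$ in the range

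$$
n^{-d/(2\gamma+d)}\ll\epsilon\ll n^{-\gamma/d},
$$

up to logarithmic factors. As an example, take Lipschitz conditional distribution functions and $d=8$. The clean rate is $n^{-1/3}$. With $\sqrt n$ Huber outliers the modulus is only $n^{-1/2}$, yet the minimax rate is $n^{-3/10}(\log n)^{-1/5}$.

*Remark 3* Suppose that $\delta$ exceeds a large multiple of $r_0$. Under (D3), the numbers of outliers that screening at level $\delta$ can tolerate in the three models are of orders

$$
n\delta,\qquad\min\{n\delta,\ n^2\delta^{1+d/\gamma}\log n\},\qquad\min\{n\delta,\ n^2\delta^{1+d/\gamma}\}.
$$

So random outliers are almost as harmful as adaptive ones, once they can enter the exposure. If $\gamma\ge d/2$, or more generally if $\ell\ge n^{1-2\gamma/d}$, all three rates reduce to $\sqrt{\ell/n}+\epsilon$. This covers a scalar exposure with exponents above $1/2$, the smoothness range considered by Xia (2021).

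### 3.2 Sure Screening Property

In model (M2), take $K=\lceil\gamma\eta\log n/(2d)\rceil$ when the first alternative of (D3) holds. In all other cases take $K=1$.

**Theorem 3.2.** *(Sure Screening Property) Assume (D1), (D2) and $n\ge n_0$, and assume (D3) if $k=2$. Let $g_0$ be a nonrandom density with $1/M\le g_0\le M$. Under (M$k$), with probability at least $1-p^{-2}/10-e^{-n/6}$,*

$$
\max_j\|\widehat\theta_j-\theta_j\|_\infty\le C\big(r_k+\|g-g_0\|_1\big).
$$

*If $\varsigma_n$ is at least the right-hand side, then on this event $\{j:u_j>2\varsigma_n\}\subset\widehat{\mathcal M}\subset\mathcal M_*$.*

An estimate of $g$ from an independent sample can therefore replace $g$, provided that it obeys the same bounds and has $L_1$ error $O(r_k)$.

For exponents at most one, no information about $g$ is needed beyond (D1) if the dependence keeps its sign. Let $u_j^+$ be the supremum of $|\theta_j(y,x)|$ over those $(y,x)$ at which the conditional covariance in (1) does not change sign as $Z$ varies, with $\sup\emptyset=0$.

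**Theorem 3.3.** *(Unknown Exposure Density) Let $\alpha,\beta\le1$ and $n\ge n_0$, let $\epsilon$ be known, and assume (D3) if $k=2$. There is a rule, not depending on $g$, such that under (D1), (D2) and (M$k$),*

$$
P\big(\{j:u_j^+\ge Cr_k\}\subset\widehat{\mathcal M}\subset\mathcal M_*\big)\ge1-p^{-2}/10-e^{-n/6}.
$$

*No rule achieves probability $3/4$ uniformly with $cr_k$ in place of $Cr_k$.*

### 3.3 Two Consequences of the Lower Bounds

**Theorem 3.4.** *(Optimal Estimators Are Fragile) Let $p=1$ and $\alpha=\beta$, let $g$ satisfy (D1), and let $0<\delta\le cn^{-\gamma/d}$. Suppose that an estimator $\widetilde\theta$ of $\theta_1(0,0)$ has error at most $\delta$ with probability at least $0.9$ on clean data, for every $P\in\mathcal P(g)$. Let $Y$ and $X_1$ be fair signs, with $Y,X_1,Z$ mutually independent. Then an adaptive adversary who changes at most $Cn^2\delta^{1+d/\gamma}$ rows can force $|\widetilde\theta|\ge\delta$ with probability at least $0.8$.*

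*Remark 4* Let $\gamma<d/2$, and let $\delta\asymp n^{-2\gamma/(2\gamma+d)}$ be the clean minimax rate. The adversary then needs only $O(1/\delta)=o(\sqrt n)$ rows to cause an error $\delta\gg n^{-1/2}$, although the optimal error for smooth laws is still $n^{-1/2}$. Thus, under (M3), one can adapt to $\epsilon$ but not to $\epsilon$ and the smoothness together. Liu and Gao (2019) found a related obstruction in density estimation.

**Corollary 3.5.** *(Average Treatment Effect) Let $p=1$ and $Y,X_1\in\{-1,1\}$. Let $g$ be known and satisfy (D1). Suppose that $P(X_1=1\mid Z=\cdot)\in\mathcal H(\alpha,M)$ takes values in $[1/4,3/4]$, and that $m_x=P(Y=1\mid X_1=x,Z=\cdot)\in\mathcal H(\beta,M)$ for $x=\pm1$. For $n\ge n_0$, no estimator of $\int(m_1-m_{-1})g$ has error at most $cr_k$ with probability $3/4$ uniformly over this class under (M$k$).*

## 4 Extensions and Concluding Remarks

The two main tools of robust partial correlation screening, bounded statistics and nonparametric adjustment, cannot be analysed separately. When the adjustment is hard enough to need close pairs, the relevant measure of contamination is the number of outliers per close pair. Theorem 3.1 gives the resulting cost.

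Several questions remain. In the window excluded by (D3), our bounds for Huber's model differ by a factor of at most $(\log n)^{\gamma/(\gamma+d)}$. We have not determined the rates for exponents above one when the exposure density is unknown and nonsmooth. Aronow and Lopatto (2026) show, for variance estimation, that even the clean rate can change in that situation. For the average treatment effect we prove lower bounds only. Finally, $u_j$ can vanish under conditional dependence, so, as in other marginal screening methods, a covariate is guaranteed to be retained only if it meets the signal condition. Our results are theoretical, and we have not studied finite-sample performance.

## Appendix A: Proofs of the Upper Bounds

We write $\lambda=nh^d$, and $\|\mu\|$ for the total variation norm of a signed measure.

**Lemma A.1.** *Let $N\sim\mathrm{Poisson}(t)$. Then:*

*(i) $G(0)=0$ and $|G'(t)|\le2/K$ for all $t\ge0$;*

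*(ii) $t/4\le G'(t)\le t$, and hence $t^2/8\le G(t)\le t^2/2$, for $0\le t\le1/K$;*

*(iii) $|w|\le2^K$ and $Ew(N)^2\le\min\{2t^2e^{K^2t},\,4^Kt\}$.*

**Proof of Lemma A.1** We have $w(0)=w(1)=0$, and $w(k+1)-w(k)=-(-1)^k\binom Kk/K$ for $k\ge1$. Since $G'(t)=E\{w(N+1)-w(N)\}$,

$$
G'(t)=\frac{e^{-t}}K\{1-L_K(t)\},\qquad L_K(t)=\sum_{k=0}^K(-1)^k\binom Kk\frac{t^k}{k!}.
$$

Here $L_K$ is the Laguerre polynomial. It satisfies $|L_K(t)|\le e^{t/2}$ for $t\ge0$ (Szegő (1975), (7.21.3)), which gives (i).

For $t\le1/K$, the series for $1-L_K(t)$ alternates, and the ratio of successive terms is at most $1/4$ in modulus. So $3Kt/4\le1-L_K(t)\le Kt$, which gives (ii).

Finally, $|w(k)|\le\min(2^K,2K^{k-2})$ for $k\ge2$. Summing the second bound against the Poisson probabilities gives $Ew(N)^2\le2t^2e^{K^2t}$. The first bound and $P(N\ge1)\le t$ give the rest of (iii). $\square$

**Lemma A.2.** *Let $\zeta_1,\ldots,\zeta_m$ be independent random signed measures on $\mathbb R^2$, with $\|\zeta_i\|\le b$ and $\sum_iE\|\zeta_i\|^2\le V$. Let $S=\sup_R|\sum_i\{\zeta_i(R)-E\zeta_i(R)\}|$, where $R$ ranges over the quadrants $(-\infty,y]\times(-\infty,x]$. For $v\ge1$,*

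$$
P\big\{S>C(\sqrt{Vv}+bv)\big\}\le e^{-v}.
$$

**Proof of Lemma A.2** Put $W=\sum_i\|\zeta_i\|^2$ and $\mu=\sum_i\|\zeta_i\|\,|\zeta_i|$, so that $\mu$ has mass $W$. Let $\sigma_i$ be independent fair signs. Given the $\zeta_i$, the process $R\mapsto\sum_i\sigma_i\zeta_i(R)$ is sub-Gaussian for the semimetric $\mu(R\triangle R')^{1/2}$.

By using quantiles of the two marginals of $\mu$, we can cover the quadrants with $(2+2W/r^2)^2$ balls of radius $r$. Dudley's entropy bound shows that the conditional $L^v$ norm of the supremum is at most $C\sqrt{vW}$. Symmetrization then gives $\|S\|_v\le C(v\|W\|_v)^{1/2}$; see van der Vaart and Wellner (1996), Sections 2.2 and 2.3.

Since $e^t\le1+2t$ on $[0,1]$, we have $Ee^{W/b^2}\le e^{2V/b^2}$. Hence $\|W\|_v\le C(V+vb^2)$. Markov's inequality at the level $e\|S\|_v$ finishes the proof. $\square$

From now on we extend the i.i.d. sample to an infinite sequence, so that the retained rows form a Poisson process. This changes the estimator only on the event $\{N>n\}$, whose probability is at most $e^{-n/6}$. Let $\bar\theta_{j,h}$ be the mean of (2) for the uncontaminated process.

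**Lemma A.3.** *Assume (D1), (D2), $1/M\le g_0\le M$ and $\lambda\le1/(MK)$. Let $v\ge1$.*

*(i) Under (M2), with probability at least $1-pe^{-v}$,*

$$
\max_j\|\widehat\theta_{j,h}-\bar\theta_{j,h}\|_\infty\le C\bigg\{\frac\epsilon{K\lambda}+\sqrt{\frac{e^{MK^2\lambda}v}{n\lambda}}+\sqrt{\frac{4^K\epsilon v}{n\lambda^2}}+\frac{2^Kv}{n\lambda}\bigg\}. \tag{A.1}
$$

*The same holds under (M3) if $K=1$. Under (M1), the first term can be replaced by $\epsilon$ and the third can be deleted.*

*(ii) $\|\bar\theta_{j,h}-\theta_j\|_\infty\le C(h^\gamma+\|g-g_0\|_1)$.*

*(iii) If $\alpha,\beta\le1$ and $g_0\equiv1$, there is a function $\omega$ with values in $[1/(4M),4M]$ such that, uniformly in $j,y,x$,*

$$
\bar\theta_{j,h}(y,x)=E\big[\omega(Z)\operatorname{cov}\{I(Y\le y),I(X_j\le x)\mid Z\}\big]+O(h^\gamma).
$$

**Proof of Lemma A.3** On each cell, $g_0/\pi_J^0$ is within a factor $M^2$ of the uniform density. After rescaling the cell, the Gram matrix of the monomials has eigenvalues bounded below, so $|\Pi_J|\le C$. By Lemma A.1(ii), the coefficient in (2) satisfies

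$$
\pi_J^0/G(n\pi_J^0/2)\le C/(n\lambda). \tag{A.2}
$$

Fix $j,y,x$. Suppose that the rows in $J$ form a Poisson process with intensity measure $\mu$. Given $N_J$, they are i.i.d. from $\bar\mu=\mu/\|\mu\|$. Therefore

$$
\Psi(\mu):=E\{w(N_J)T_{J,j}\}=G(\|\mu\|)\,T(\bar\mu),
$$

where $T(\bar\mu)$ is the integral of a bounded kernel against $\bar\mu\otimes\bar\mu$. We set $\Psi(0)=0$. For two intensities we have $\|\bar\mu-\bar\mu'\|\le2\|\mu-\mu'\|/\|\mu\|$. Together with $G(0)=0$, this gives

$$
|\Psi(\mu)-\Psi(\mu')|\le C\|\mu-\mu'\|\sup\big\{|G'(t)|:0\le t\le\max(\|\mu\|,\|\mu'\|)\big\}. \tag{A.3}
$$

*Part (i).* Under (M2), let $\Delta_J$ be the norm of the difference between the contaminated and clean intensities on $J$. Then $\sum_J\Delta_J\le\epsilon n$. By (A.2), (A.3) and Lemma A.1(i), contamination changes the mean of (2) by at most $C\epsilon/(K\lambda)$.

The cell terms in (2) are independent. Each is the distribution function of a signed measure on $\mathbb R^2$ with norm at most $C|w(N_J)|/(n\lambda)$. Let $t_J=EN_J$. The clean mean count is at most $M\lambda/2$, so $t_J>M\lambda$ implies $t_J\le2\Delta_J$. We use the first moment bound of Lemma A.1(iii) when $t_J\le M\lambda$, and the second otherwise. There are $n/\lambda$ cells, so

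$$
\sum_JEw(N_J)^2\le C\big(n\lambda e^{MK^2\lambda}+4^K\epsilon n\big).
$$

Lemma A.2 and a union bound over $j$ now give (A.1).

Under (M1), every $t_J$ is at most $M\lambda/2$. The supremum in (A.3) is then at most $C\lambda$, and the term $4^K\epsilon n$ does not arise.

Under (M3), first apply the bound to the clean rows. Replacing one row affects at most two cells. For $K=1$, each cell term is bounded by $C/(n\lambda)$. So the adversary changes (2) by at most $C\epsilon/\lambda$.

*Part (ii).* First suppose that $g=g_0$. Put $F=P(Y\le y\mid Z=\cdot)$ and $H=P(X_j\le x\mid Z=\cdot)$. With inner products in $L^2(J,g/\pi_J^0)$, the clean value of $T$ on $J$ is

$$
E\big[\operatorname{cov}\{I(Y\le y),I(X_j\le x)\mid Z\}\,\big|\,Z\in J\big]+\langle F-\Pi_JF,\ H-\Pi_JH\rangle .
$$

By Taylor's theorem and (D2), the inner product is $O(h^\beta h^\alpha)$. The factors $G$ cancel in (2), and summing over cells proves the claim.

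In general, compare $P$ with the law that has the same conditional distributions and exposure density $g_0$. The two values of $\theta_j$ differ by at most $\|g-g_0\|_1$. Both laws have cell intensities of mass at most $M\lambda/2$. By (A.2), (A.3) and Lemma A.1(ii), the two means of (2) differ by at most $C\|g-g_0\|_1$.

*Part (iii).* Here $\Pi_J\equiv1$, which is the kernel of the projection onto constants for every exposure density. So the formula for $T$ above holds with the true $g$. Let $\pi_J=\int_Jg$. The assertion follows on taking

$$
\omega=\frac{\pi_J^0\,G(n\pi_J/2)}{\pi_J\,G(n\pi_J^0/2)}\quad\text{on }J,
$$

and applying Lemma A.1(ii). $\square$

**Proof of Theorem 3.2** Define

$$
b(h)=\|g-g_0\|_1+\begin{cases}\epsilon&\text{under (M1)},\\ \epsilon/(Knh^d)&\text{under (M2) or (M3)}.\end{cases}
$$

This function is nonincreasing in $h$.

**Step 1.** Suppose that $h_0\ge h_{\max}$. For large $n$ this cannot happen under the first alternative of (D3), so $K=1$. The grid has one point, with $\lambda\asymp1$ and $h^\gamma\le h_0^\gamma\le r_0$. Lemma A.3 with $v=3\ell$ bounds the error by $C(r_0+\epsilon+\|g-g_0\|_1)$, as required.

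**Step 2.** Now let $h_0<h_{\max}$, so that $h_0/2<h_{\min}\le h_0$. For $h\in\mathcal G$, apply Lemma A.3 with $v=3\ell(h/h_{\min})^d$. The failure probabilities sum to at most $2pe^{-3\ell}\le p^{-2}/10$. Moreover,

$$
v/(n\lambda)=3\ell/(n^2h_{\min}^d)\le Ch_{\min}^{2\gamma}.
$$

We claim that

$$
K4^Kh^\gamma\le C\qquad\text{and}\qquad e^{MK^2\lambda}h_{\min}^{2\gamma}\le Ch^{2\gamma}.
$$

Both claims are clear for $K=1$. For the larger choice of $K$, we have $2\gamma<d$ and $K\le1+\gamma\eta\log n/(2d)$. The first claim then follows from $h^\gamma\le n^{-\gamma/d}$. The second is immediate if $\lambda\le K^{-2}$. If $\lambda>K^{-2}$, use $e^{MK^2\lambda}\le e^K$ and $nh_0^d\le n^{-\eta d/(2\gamma+d)}$ to obtain

$$
e^{MK^2\lambda}(h_{\min}/h)^{2\gamma}\le e^KK^2n^{-2\gamma\eta/(2\gamma+d)}\le eK^2n^{-\gamma\eta/(2d)}\le C.
$$

By the two claims, the second and fourth terms of (A.1) are $O(h^\gamma)$. The square of the third is at most $Ch^\gamma\epsilon/(K\lambda)$. Consequently, for a constant $C_1$,

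$$
\max_j\|\widehat\theta_{j,h}-\theta_j\|_\infty\le C_1\{h^\gamma+b(h)\}\qquad\text{for all }h\in\mathcal G. \tag{A.4}
$$

**Step 3.** We show that on the event (A.4) the error of $\widehat\theta$ is at most $C\min_{h\in\mathcal G}\{h^\gamma+b(h)\}$.

If $b(h_{\max})>h_{\max}^\gamma$, compare $\widehat h$ with $h_{\max}$ by (3). The error is at most $6C_1b(h_{\max})$, which suffices.

Otherwise, let $h^*$ be the smallest grid point with $b(h^*)\le h^{*\gamma}$. It satisfies (3), so $\widehat h\le h^*$ and the error is at most $6C_1h^{*\gamma}$. This also suffices, because every grid point $h<h^*$ has $b(h)\ge b(h^*/2)>(h^*/2)^\gamma$.

**Step 4.** Under (M1), take $h=h_{\min}$. Under (M2) or (M3), put

$$
h_1=\{\epsilon/(nK)\}^{1/(\gamma+d)},\qquad\text{so that}\qquad h_1^\gamma=\epsilon/(Knh_1^d)\quad(\epsilon>0). \tag{A.5}
$$

Take the smallest grid point that is at least $h_1$, or take $h_{\max}$ if there is none. The resulting bound is $C(r_0+\epsilon+h_1^\gamma+\|g-g_0\|_1)$.

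This is the asserted rate, except under (M2) with $K=1$. In that case the second alternative of (D3) holds, and the weighted arithmetic–geometric mean inequality gives

$$
h_1^\gamma=\epsilon^{\gamma/(\gamma+d)}(n^{-\gamma/d})^{d/(\gamma+d)}\le\epsilon+n^{-\gamma/d}\le Cr_1.
$$

The screening statement follows because $\theta_j=0$ for $j\notin\mathcal M_*$. $\square$

Taking $g_0=g$ proves the upper bounds in Theorem 3.1. With $K=1$, the same proof gives $R_2\le Cr_3$ without (D3). Thresholding any estimator at its error bound gives $S_k\le2R_k$.

## Appendix B: Proofs of the Lower Bounds and the Remaining Results

The next lemma is the counterpart of Lemma A.1. It shows that a polynomial of degree $K$ cannot have large curvature at the origin if it grows only linearly on the positive cone.

**Lemma B.1.** *Let $K\ge10$ and $\Omega=\{t\in[0,\infty)^4:|t|_1\le K/20\}$. Let $\varphi$ be a polynomial of degree at most $K$ on $\mathbb R^4$ with $|\varphi(t)|\le|t|_1+1/K$ on $\Omega$. Then, for all $u,v,t\in\mathbb R^4$ with $|t|_1\le1/(4eK)$,*

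$$
|\partial_u\partial_v\varphi(t)|\le CK|u|_1|v|_1 ,
$$

*where $C$ is an absolute constant.*

**Proof of Lemma B.1** Write $\varphi=\sum_k\varphi_k$, with $\varphi_k$ homogeneous of degree $k$. Fix $x\in[0,\infty)^4$ with $|x|_1=1$, and let

$$
q(s)=\frac{\varphi(sx)-\varphi(0)}s=\sum_{k\ge1}\varphi_k(x)s^{k-1}.
$$

Then $|q|\le3$ on $[1/K,K/20]$, an interval of length at least $K/25$. Map this interval affinely onto $[-1,1]$. A complex $s$ with $|s|\le1/K$ is sent to a point $z$ with $|z+1|\le100/K^2$.

Bernstein's growth inequality states that a polynomial of degree at most $K$, bounded by one on $[-1,1]$, has modulus at most $(|z|+|z^2-1|^{1/2})^K$ at a complex point $z$. Hence $|q(s)|\le3(1+28/K)^K\le C$ for $|s|\le1/K$. Cauchy's estimate yields $|\varphi_k(x)|\le CK^{k-1}$ for $k\ge1$.

Let $\check\varphi_k$ be the symmetric $k$-linear form of $\varphi_k$. The polarization identity is

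$$
\check\varphi_k(x_1,\ldots,x_k)=\frac1{k!}\sum_{S\subset\{1,\ldots,k\}}(-1)^{k-|S|}\varphi_k\Big(\sum_{i\in S}x_i\Big).
$$

At coordinate vectors it gives $|\check\varphi_k|\le C(2k)^kK^{k-1}/k!\le C(2e)^kK^{k-1}$. By multilinearity,

$$
|\partial_u\partial_v\varphi(t)|\le C|u|_1|v|_1\sum_{k\ge2}k^2(2e)^kK^{k-1}|t|_1^{k-2}\le CK|u|_1|v|_1.\qquad\square
$$

**Proof of Theorem 3.1** The upper bounds were proved in Appendix A. It remains to bound $S_k$ below by each term of $r_k$. All clean laws below have exposure density $g$, and $Y$ and the $X_j$ take values in $\{-1,1\}$. Covariates that are not mentioned are independent fair signs, in the outlying rows as well. A rule that succeeds for each law also succeeds for mixtures of laws.

We use the following form of Fano's argument. Let $\mathbb P_0,\ldots,\mathbb P_p$ be laws of the data. Suppose that a rule outputs $\emptyset$ under $\mathbb P_0$ and $\{j\}$ under $\mathbb P_j$, each with probability at least $3/4$. Then some output $\{j\}$ has $\mathbb P_0$-probability at most $1/(4p)$. Writing $\mathrm{kl}$ for the divergence between Bernoulli laws, the data processing inequality gives

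$$
\max_j\mathrm{KL}(\mathbb P_j\,\|\,\mathbb P_0)\ge\mathrm{kl}\Big(\frac34,\frac1{4p}\Big)\ge\frac\ell3. \tag{B.1}
$$

**Step 1. The terms $\sqrt{\ell/n}$ and $\epsilon$.** Let $(Y,X_j)$ be independent of $Z$, with density $1+\rho yx$ relative to the uniform law on $\{-1,1\}^2$. Then $u_j=\rho/4$. The divergence of the sample from the case $\rho=0$ is at most $n\rho^2$. The choice $\rho^2=\ell/(4n)$ contradicts (B.1).

For the term $\epsilon$, note the identity

$$
(1-\epsilon)\cdot1+\epsilon\{1+(1-\epsilon)yx\}=(1-\epsilon)(1+\epsilon yx)+\epsilon\cdot1.
$$

It shows that $\rho=0$ and $\rho=\epsilon$ are indistinguishable under (M1), and hence under (M2). Under (M3), couple $\rho=0$ with $\rho=\epsilon/10$ row by row, keeping $Z$ fixed. The expected number of changed rows is $\epsilon n/20$, so the budget suffices with probability at least $0.95$. No rule can then succeed in both cases.

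**Step 2. A family of confounded laws.** The construction follows Robins et al. (2009). Fix a nonzero $C^\infty$ function $\psi$ with $0\le\psi\le1$, supported in the interior of the unit cube. Let $1/h$ be an integer with $\lambda=nh^d\le1$. Every target value $h_*\le n^{-1/d}$ can be matched by such an $h\in[h_*/2,h_*]$.

Let $\psi_J$ be $\psi$ rescaled to the cell $J$. For a small constant $c_0\le1/4$, put

$$
A=c_0h^\alpha,\qquad B=c_0h^\beta,\qquad a=A\psi_J(z)x,\qquad b=B\psi_J(z)y.
$$

Given $Z=z\in J$, let $(Y,X_1)$ have density

$$
1+\xi a+\xi'b+\kappa ab,\qquad\xi,\xi'\in\{-1,1\},\quad\kappa\in\{-1,0,1\}, \tag{B.2}
$$

relative to the uniform law. The parameters may vary from cell to cell. Condition (D2) holds if $c_0$ is small.

The variables are conditionally independent on $J$ when $\kappa=\xi\xi'$. In general, the conditional covariance in (1) at $(0,0)$ equals $(\kappa-\xi\xi')AB\psi_J^2/4$. If $\kappa-\xi\xi'$ never changes sign and is nonzero on at least a quarter of the cells, then

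$$
u_1\ge u_1^+\ge|\theta_1(0,0)|\ge c_2h^\gamma , \tag{B.3}
$$

where $c_2>0$ depends on $c_0$.

Consider two priors, each independent across cells. Under the null prior, $\xi$ and $\xi'$ are independent fair signs and $\kappa=\xi\xi'$. Under the alternative prior, $\xi=\xi'$ is a fair sign and $\kappa=0$. Given $k$ exposures in a cell, the two mixture densities are

$$
f_0=E\prod_{i=1}^k(1+\xi a_i)\cdot E\prod_{i=1}^k(1+\xi'b_i),\qquad f_1=E\prod_{i=1}^k(1+\xi a_i+\xi b_i).
$$

For $k\le1$ both equal one. In general they are polynomials with coefficients in $\{0,1\}$, and they agree when all $a_i$ vanish or all $b_i$ vanish. Their difference therefore has at most $4^k$ monomials, each containing some $a_i$ and some $b_{i'}$. Thus

$$
|f_1-f_0|\le4^kAB\,I(k\ge2),\qquad f_0\ge2^{-k}. \tag{B.4}
$$

The number $n_J$ of exposures in $J$ is binomial with mean at most $M\lambda$, so $P(n_J=k)\le(M\lambda)^k/k!$. Hence

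$$
\sum_JE\{32^{n_J}I(n_J\ge2)\}\le Cn\lambda. \tag{B.5}
$$

**Step 3. The term $h_0^\gamma$.** If $nh_0^d>1$, then $h_0^\gamma=\{\ell/(n^2h_0^d)\}^{1/2}\le\sqrt{\ell/n}$, and Step 1 suffices. Otherwise take the target $h_*=h_0$.

Under $\mathbb P_0$, let all variables be conditionally independent given $Z$. Each covariate has conditional mean $\pm A\psi_J$ and the response has conditional mean $\pm B\psi_J$, with independent fair signs for every variable and cell. Under $\mathbb P_j$, replace the law of $(Y,X_j)$ by the alternative mixture.

Given the exposures, the other columns are independent of these two and have the same law under $\mathbb P_0$ and $\mathbb P_j$. Bounding the divergence in each cell by the chi-square divergence, (B.4) and (B.5) give

$$
\mathrm{KL}(\mathbb P_j\,\|\,\mathbb P_0)\le Cn\lambda A^2B^2\le Cc_0^4\ell.
$$

For small $c_0$ this contradicts (B.1). By (B.3), $S_k\ge ch_0^\gamma$.

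**Step 4. The additional term under (M3).** Let $\epsilon>0$, and define $h_1$ by (A.5) with $K=1$. If $nh_1^d>1$, then $h_1^\gamma\le\epsilon$. Otherwise take $h_*=h_1$.

Given the exposures, couple the null and alternative mixtures maximally in each cell. By (B.4) and (B.5), the expected number of rows that differ is at most

$$
\sum_JE\{n_J4^{n_J}AB\,I(n_J\ge2)\}\le Cn\lambda AB\le Cc_0^2\epsilon n.
$$

For small $c_0$, the number exceeds $\epsilon n$ with probability at most $1/10$. The adversary applies this coupling to the null data whenever the budget allows. The result is within total variation distance $1/10$ of the clean alternative data, and no exposure is changed. So no rule can discard $X_1$ in the first case and retain it in the second, each with probability $3/4$. Hence $S_3\ge ch_1^\gamma$.

**Step 5. The additional term under (M2).** Define $h_1$ by (A.5) with $K=\lceil10\log n\rceil$. If $\epsilon<1/n$, then $h_1^\gamma\le h_0^\gamma$. If $Knh_1^d>1$, then $h_1^\gamma\le\epsilon$. We may therefore exclude both cases and take $h_*=h_1$, which gives

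$$
K\lambda\le1,\qquad K\lambda h^\gamma\le\epsilon,\qquad n\le h^{-d}\le2^dn^2K. \tag{B.6}
$$

We construct two random intensity measures whose Poisson processes are nearly indistinguishable, working one cell at a time.

*(a) Coordinates.* Let $\mu_J$ be the product of $2n\,g(z)\,dz$ on $J$ and the uniform law of $(y,x)$. Consider the clean intensities

$$
\mu^{\xi,\xi'}=(1+\xi a+\xi'b+ab)\,\mu_J.
$$

They are conditionally independent when $\xi=\xi'$, and have $\kappa-\xi\xi'=2$ when $\xi=-\xi'$.

Let $e_1,\ldots,e_4$ be the probability measures obtained by restricting $\psi_J\mu_J$ to the four values of $(y,x)$ and normalizing. For $t\in\mathbb R^4$, put $\mu[t]=\mu^{1,1}+\sum_it_ie_i$. We can write $a\mu_J=\sum_iu_ie_i$ and $b\mu_J=\sum_iv_ie_i$, where in this step $u,v\in\mathbb R^4$ satisfy

$$
|u|_1\le2MA\lambda,\qquad|v|_1\le2MB\lambda.
$$

Then $\mu^{\xi,\xi'}=\mu[(\xi-1)u+(\xi'-1)v]$. Let $\pi_0$ be uniform on $\{0,-2u-2v\}$, the two conditionally independent intensities. Let $\pi_1$ be uniform on $\{-2u,-2v\}$, the two dependent ones.

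*(b) Matching moments.* For every polynomial $\varphi$,

$$
\int\varphi\,d(\pi_0-\pi_1)=2\int_0^1\!\!\int_0^1\partial_u\partial_v\varphi(-2su-2s'v)\,ds\,ds'.
$$

By (B.6), the argument has $\ell_1$ norm at most $1/(4eK)$ when $c_0$ is small. For polynomials of degree at most $K$, Lemma B.1 therefore gives

$$
\Big|\int\varphi\,d(\pi_1-\pi_0)\Big|\le CKAB\lambda^2\,\sup_{t\in\Omega}\frac{|\varphi(t)|}{|t|_1+1/K}.
$$

By the Hahn–Banach and Riesz representation theorems, there is a signed measure $\nu$ on $\Omega$ such that

$$
\int\varphi\,d\nu=\int\varphi\,d(\pi_1-\pi_0)\quad(\deg\varphi\le K),\qquad\int\Big(|t|_1+\frac1K\Big)d|\nu|\le CKAB\lambda^2. \tag{B.7}
$$

Taking $\varphi=1$ shows that the positive and negative parts $\nu_+$ and $\nu_-$ have the same mass $\tau$. Moreover $\tau\le CK^2\lambda^2AB\le1$ for small $c_0$. The probability measures

$$
\widetilde\pi_0=\frac{\pi_0+\nu_+}{1+\tau},\qquad\widetilde\pi_1=\frac{\pi_1+\nu_-}{1+\tau}
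$$

have the same moments up to order $K$.

*(c) Indistinguishability.* Finite signed measures on point configurations form a commutative Banach algebra, with convolution induced by superposition. For a finite signed intensity $\mu$, let $D\mu$ be its image on one-point configurations, minus its total mass times the point mass at the empty configuration. The map $D$ is linear, and $\|D\mu\|\le2\|\mu\|$. For $\mu\ge0$, the Poisson law with intensity $\mu$ is $\exp(D\mu)$.

The Poisson law with intensity $\mu[t]$ is therefore

$$
\exp(D\mu^{1,1})*\exp\Big(\sum_it_iDe_i\Big).
$$

For $|t|_1\le K/20$, truncating the second exponential at degree $K$ causes an error of norm at most

$$
\sum_{k>K}\frac{(K/10)^k}{k!}\le\sum_{k>K}(e/10)^k\le2^{-K}.
$$

The truncated part is a polynomial in $t$, so it has the same integral under $\widetilde\pi_0$ and $\widetilde\pi_1$. The two Poisson mixtures on $J$ are thus within total variation distance $2^{1-K}$.

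Now draw $t$ independently in all cells, either from $\widetilde\pi_0$ throughout or from $\widetilde\pi_1$ throughout. By (B.6), the two mixtures on the whole space are within distance $h^{-d}2^{1-K}$, which tends to zero.

*(d) Interpretation as Huber contamination.* If $t$ comes from the component $\pi_0$ or $\pi_1$, regard $\mu[t]$ as clean. If it comes from $\nu_+$ or $\nu_-$, regard $\mu^{1,1}$ as clean and the nonnegative measure $\sum_it_ie_i$ as contamination. The total intensity then has the form $2nP+\Lambda$, with $P\in\mathcal P(g)$ and $\Lambda\ge0$. By (B.6) and (B.7),

$$
E\|\Lambda\|\le(n/\lambda)\,CKAB\lambda^2\le Cc_0^2\epsilon n.
$$

For small $c_0$ we have $\|\Lambda\|\le\epsilon n$ with probability at least $19/20$. On this event the normalized intensity is $(1-\epsilon')P+\epsilon'Q'$ with $\epsilon'\le\epsilon$. Moving part of $P$ into $Q'$ writes it as $(1-\epsilon)P+\epsilon Q$.

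The process has at least $n$ points except with probability at most $e^{-n/4}$. Given the intensity, $n$ of these points chosen at random are i.i.d. from the normalized intensity. We apply the screening rule to them.

Under the first prior, $X_1$ and $Y$ are conditionally independent under $P$. Under the second, each cell is independently of the dependent type with probability $1/(1+\tau)\ge1/2$. By Hoeffding's inequality, (B.3) then holds except with probability at most $e^{-n/8}$.

A rule that succeeds at level $c_2h^\gamma$ would retain $X_1$ with probability at most $0.3+o(1)$ under the first prior, and at least $0.7-o(1)$ under the second. This contradicts (c) for large $n$. Hence $S_2\ge ch_1^\gamma$, and the proof is complete. $\square$

**Proof of Theorem 3.3** Use (2) with $g_0\equiv1$, at the grid point chosen in Step 1 or Step 4 of the proof of Theorem 3.2. The calculations in that proof, with Lemma A.3(iii) in place of Lemma A.3(ii), show that with the stated probability every $\widehat\theta_{j,h}$ is uniformly within $C'r_k$ of

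$$
E\big[\omega(Z)\operatorname{cov}\{I(Y\le y),I(X_j\le x)\mid Z\}\big].
$$

This function is zero for $j\notin\mathcal M_*$, and its supremum norm is at least $u_j^+/(4M)$. Thresholding at $C'r_k$ proves the first assertion. In every alternative used in the proof of Theorem 3.1, the conditional covariance at $(0,0)$ has one sign. The lower bounds therefore hold for $u_j^+$ as well. $\square$

**Proof of Theorem 3.4** Use the alternative prior of Step 2. Let $1/h$ be the largest integer with $c_2h^\gamma\ge2\delta$. If $c$ is small, then $h^\gamma\le C\delta$ and $\lambda\le1$. On clean data from this mixture, $|\widetilde\theta|\ge\delta$ with probability at least $0.9$.

Since $A=B$, expanding $f_1$ gives $|f_1-1|\le3^kA^2I(k\ge2)$. The constant one is the density of independent fair signs. As in Step 4, there is a coupling of the two samples that changes at most $Cn\lambda h^\gamma\le Cn^2\delta^{1+d/\gamma}$ rows in expectation. The adversary applies it whenever it needs at most ten times this many changes, which happens with probability at least $0.9$. $\square$

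**Proof of Corollary 3.5** Under (B.2), the probability $P(X_1=1\mid Z=z)=\{1+\xi A\psi_J(z)\}/2$ satisfies the required conditions. Also

$$
m_x=\frac12+\frac B2\cdot\frac{\xi'\psi_J+\kappa xA\psi_J^2}{1+\xi xA\psi_J}.
$$

The fraction is a smooth function of $\psi_J$ that vanishes at zero and has uniformly bounded derivatives of each order. Hence $m_x\in\mathcal H(\beta,M)$ for small $c_0$. The laws of Step 1 also belong to the class.

For variables with values in $\{-1,1\}$,

$$
m_1-m_{-1}=\frac{\operatorname{cov}(Y,X_1\mid Z)}{\operatorname{var}(X_1\mid Z)}.
$$

The average treatment effect is thus zero under every null law in the proof of Theorem 3.1. Under every alternative it has modulus at least $4|\theta_1(0,0)|$, because the conditional covariance has one sign. Thresholding an estimator with error $cr_k$ would separate the hypotheses that were shown there to be inseparable. $\square$
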